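# Optimal Tracking of Stochastic Hessians with Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimizer must learn its preconditioner from noisy Hessian-vector products while the Hessian moves. We determine how accurately this can be done with one product per step. Let a positive definite $n\times n$ Hessian move by at most $\beta$ per step in relative nuclear norm, and let the products have relative noise $\sigma$. We feed the multiplicative update of preconditioned stochastic gradient descent (PSGD) with probes from a randomly shifted power iteration. It then tracks the inverse Hessian with root mean square relative spectral error $\mathcal O((\beta\sigma^2\log n)^{1/3}+\beta\log n)$, where errors are capped at one. The bound involves no condition number and uses only the second moment of the noise. For $\sigma\ge\beta\log n$ it is minimax optimal up to a constant, even among methods that see the whole noisy Hessian at every step. With nonadaptive probes, including the Gaussian probes of PSGD, no method can beat the order $\min\{1,(\beta\sigma^2n)^{1/3}\}$. The guarantee extends to Hessians that jump, and it needs only $\mathcal O(nm)$ memory when the Hessian stays near a rank-$m$ perturbation of the identity.

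**Index Terms.** Hessian tracking, Hessian-vector product, Lie group, quasi-Newton method, power iteration, minimax rate.

## I. Introduction

This paper concerns the preconditioner $P_t\succ0$ in the stochastic gradient iteration
$$\theta_{t+1}=\theta_t-\mu_tP_tg_t, \tag{1}$$
where $\theta_t\in\mathbb R^n$ and $g_t$ is a stochastic gradient. We want $P_t$ to stay close to the inverse of the current Hessian $H_t$. Each step supplies one probe $v$ and one noisy product $h\approx H_tv$. Li's PSGD method [1], [2] fits $P=Q^TQ$ to these pairs through the criterion
$$c(P;v,h)=h^TPh+v^TP^{-1}v. \tag{2}$$
With the current sample as normalizer, its update in GL$(n,\mathbb R)$ is
$$Q^+=(I-\mathcal E)Q,\qquad \mathcal E=\mu\,\frac{aa^T-bb^T}{\|a\|^2+\|b\|^2},\qquad a=Qh,\quad b=Q^{-T}v. \tag{3}$$
For a constant Hessian and $v\sim\mathcal N(0,I)$, Li [1] shows that the expected criterion is strongly convex on this group modulo rotations. His experiments suggest that (3) copes with noise and with moving Hessians better than BFGS does. They leave open how well it can track, and how well any method can. The closest analyses answer parts of this question.

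1. Randomized and greedy quasi-Newton updates [3]–[5] converge to a fixed Hessian. Their general bounds need at least on the order of $n$ exact products to halve the error.
2. Dunagan and Harvey [6] improve a preconditioner by rank-one steps, using a determinant potential. Vladu [7] extends this to moving Hessians and charges the steps to the motion. These methods take repeated accurate products with each Hessian, and their guarantees concern the solution of linear systems.
3. Quasi-Newton methods based on online learning [8] control residuals along the probed directions. Dynamic estimators [9], [10] follow quantities such as the trace. Neither bounds the relative error in every direction.
4. The noisy power method [11] and online principal component analysis with one product per round [12] find a leading direction from imperfect or changing products. They do not maintain an approximation of the whole matrix.

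Our main result, Proposition 4 in Section V, is a tracking bound for (3) with suitably chosen probes. Proposition 5 supplies the matching lower bound. Table I summarizes both. In the minimax sense, one noisy product per step is worth as much as all $n$ columns of the noisy Hessian. At fixed noise and accuracy, choosing the probes well raises the admissible speed of the Hessian from $\mathcal O(1/n)$ to $\Theta(1/\log n)$. To our knowledge, no earlier method has a spectral tracking guarantee of this kind. Proposition 6 gives a limited-memory version.

Two ingredients are needed. Section III shows that the two terms of (2) bound the gradient of the potential of [6] from opposite sides. This gives a descent inequality for (3) that holds for arbitrary pairs $(v,h)$. Section IV shows that a power iteration with one random shift exposes the spectral error in $\mathcal O(\log n)$ rounds, with no spectral gap, although its matrices are noisy and change in every round.

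We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten norm. For symmetric positive definite (SPD) matrices, let
$$d_p(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_p .$$
Thus $d_\infty\le d_1$, and $d_\infty(X,Y)\le\delta$ means $e^{-\delta}X\preceq Y\preceq e^{\delta}X$. Logarithms are natural, $E$ denotes expectation, and $C,c_0,c_1$ are positive universal constants. The value of $C$ may change between lines.

**Table I.** Worst-case tracking error at nuclear speed $\beta$ and noise $\sigma\ge\beta\log n$. All entries are capped at one.

| Information per step | Error | Source |
|---|---|---|
| Whole noisy Hessian, any method | $\Omega((\beta\sigma^2\log n)^{1/3})$ | Proposition 5(a) |
| One product, update (3), our probes | $\mathcal O((\beta\sigma^2\log n)^{1/3})$ | Proposition 4 |
| One product, nonadaptive probes, any method | $\Omega((\beta\sigma^2n)^{1/3})$ | Proposition 5(b) |

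## II. Stochastic Hessian Tracking: an Overview

### A. The Model

At step $t$, a method holds a preconditioner $P_t$ computed from the earlier steps. It selects a probe $v_t$ and receives
$$h_t=(H_t+N_t)v_t,\qquad E[N_t]=0,\qquad E[N_t^TH_t^{-1}N_t]\preceq\sigma^2H_t. \tag{4}$$
Here $H_t\succ0$ and the noise matrices $N_t$ are independent. A sample $H_t+N_t$ may be indefinite, nonsymmetric or heavy tailed, and it is used only once.

Mini-batch Hessians have this form. So does the additive model $h=Hv+\epsilon$ of [1], with unit probes and $\epsilon\sim\mathcal N(0,\Sigma)$. Indeed, $\epsilon$ has the law of $Nv$ when $N$ has independent $\mathcal N(0,\Sigma)$ columns, and one can take $\sigma^2={\rm tr}(H^{-1}\Sigma)/\lambda_{\min}(H)$.

We measure accuracy by
$${\rm err}(P,H)=\min\{1,d_\infty(P^{-1},H)\},\qquad R_T^2=\frac1T\sum_{t=1}^TE\big[{\rm err}(P_t,H_t)^2\big].$$
If ${\rm err}(P,H)<1$, the condition number of $PH$ is at most $e^{2\,{\rm err}(P,H)}$.

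### B. The Method

Fix a target accuracy $0<\delta\le1/4$, and put
$$k=\lceil\log 4n\rceil,\qquad B=\max\{1,\lceil\sigma^2/\delta^2\rceil\},\qquad w=kB.$$
Time is divided into windows of $w$ steps. In each window $Q$ stays fixed, $P_t=Q^TQ$, and the method does the following.

1. Independently draw $z_1$ uniformly from the unit sphere, $J$ uniformly from $\{1,\dots,k\}$, and a real shift $y$ with Cauchy density $\delta/(\pi(\delta^2+y^2))$.
2. For $i=1,\dots,k$, use the probe $\bar v_i=Q^Tz_i$ for $B$ consecutive steps. Let $\bar h_i$ be the average response, and let $z_{i+1}$ be the unit vector along $Q\bar h_i-(1+y)z_i$.
3. At the end of the window, apply (3) once to $(\bar v_J,\bar h_J)$ with $\mu=1/32$.

Since $Q^{-T}\bar v_J=z_J$, no inverse or triangular solve is needed. Each step costs one Hessian-vector product and $\mathcal O(n^2)$ further operations.

The upper bounds allow the Hessians to react to the method. At the start of a window, its Hessians and noise laws may be chosen using the entire past. Given those choices, its noise matrices must be independent of each other and of $(z_1,J,y)$. This covers the closed loop (1) when gradients and products use independent mini-batches, by conditioning on the gradient mini-batches.

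## III. Fitting in GL$(n,\mathbb R)$ with Arbitrary Probes

### A. A Potential and a Residual

For an SPD reference matrix $G$, put $M=QGQ^T$ and define
$$S(P,G)=\log\det\frac{I+M}2-\frac12\log\det M=\sum_i\log\cosh\frac{\log\lambda_i(PG)}2 .$$
This is the logarithm of the eccentricity in [6], [7], also known as the S-divergence [13]. It satisfies $0\le S(P,G)\le d_1(P^{-1},G)/2$. Its derivatives involve
$$\Psi=(M-I)(M+I)^{-1},\qquad \|\Psi\|=\tanh\frac{d_\infty(P^{-1},G)}2\le{\rm err}(P,G). \tag{5}$$
Specifically, if $M$ moves with velocity $(XM+MX)/2$ for a symmetric $X$, then
$$\dot S=\tfrac12{\rm tr}(\Psi X). \tag{6}$$

For $v\ne0$, define the relative residual of a pair by
$$\rho(P;v,h)=1-\frac{2v^Th}{c(P;v,h)}=\frac{\|a-b\|^2}{\|a\|^2+\|b\|^2}\in[0,2].$$
It vanishes exactly when $Ph=v$.

### B. The Descent Inequality

*Proposition 1:* Let $G\succ0$, $v\ne0$, $h\in\mathbb R^n$ and $0<\mu\le1/32$. The update (3) satisfies
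$$S(P^+,G)\le S(P,G)-\frac\mu4\rho(P;v,h)+4\mu\,\rho(G^{-1};v,h). \tag{7}$$
Moreover, for any $G'\succ0$,
$$|S(P,G')-S(P,G)|\le\tfrac12\min\{1,\ d_\infty(P^{-1},G)+d_1(G,G')\}\;d_1(G,G'). \tag{8}$$

*Proof:* Write $c,\rho$ for the criterion and residual at $P$, and $c_*,\rho_*$ for those at $G^{-1}$.

First, we expand the potential. The update replaces $M$ by $(I-\mathcal E)M(I-\mathcal E)$, so
$$S(P^+,G)-S(P,G)=\log\frac{\det((I-\mathcal E)^{-2}+M)}{\det(I+M)}+\log\det(I-\mathcal E). \tag{9}$$
Since $\|\mathcal E\|\le\mu$, we have $(I-\mathcal E)^{-2}-I\preceq2\mathcal E+4\mathcal E^2$. By concavity of $\log\det$, the right side of (9) is at most
$${\rm tr}\big[(I+M)^{-1}(2\mathcal E+4\mathcal E^2)\big]-{\rm tr}\,\mathcal E\le-{\rm tr}(\Psi\mathcal E)+4\|\mathcal E\|_F^2.$$
The matrix $aa^T-bb^T$ is the symmetric part of $(a-b)(a+b)^T$. Hence
$$\|\mathcal E\|_F^2\le2\mu^2\rho, \tag{10}$$
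and $4\|\mathcal E\|_F^2\le\mu\rho/4$.

Second, we bound the linear term. Checking eigenvalues gives
$$\tfrac12(I-M^{-1})\preceq\Psi\preceq\tfrac12(M-I).$$
Apply the left inequality to $a$ and the right one to $b$. As $a^TM^{-1}a+b^TMb=c_*$, we get
$${\rm tr}(\Psi\mathcal E)\ge\frac\mu2\cdot\frac{c-c_*}c=\frac\mu2\Big(\rho-\frac{c_*}c\rho_*\Big).$$
If $\rho_*\le1/2$, then $c\ge2v^Th=(1-\rho_*)c_*\ge c_*/2$. If $\rho_*>1/2$, we use instead ${\rm tr}(\Psi\mathcal E)\ge-\mu$ and $\rho\le2$. In both cases ${\rm tr}(\Psi\mathcal E)\ge\mu\rho/2-4\mu\rho_*$, which proves (7).

Finally, put $X=\log(G^{-1/2}G'G^{-1/2})$ and $G(u)=G^{1/2}e^{uX}G^{1/2}$ for $0\le u\le1$. The eigenvalues of $PG(u)$ are those of $e^{uX/2}G^{1/2}PG^{1/2}e^{uX/2}$. By (5) and (6), the derivative of $S(P,G(u))$ has modulus at most ${\rm err}(P,G(u))\|X\|_1/2$. Integration gives (8). $\square$

Summing (7) and (8) shows that, if (3) is applied to any sequence of pairs, then for any SPD sequence $G_t$,
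$$\sum_t\rho(P_t;v_t,h_t)\le16\sum_t\rho(G_t^{-1};v_t,h_t)+\frac2\mu\Big[d_1(P_1^{-1},G_0)+\sum_td_1(G_{t-1},G_t)\Big].$$
So the update keeps up with any reference along the directions it is shown. It remains to show it the right directions.

## IV. Probes from a Randomly Shifted Power Iteration

A uniform unit vector $z$ has $E\|(M-I)z\|^2=\|M-I\|_F^2/n$, so it barely sees an error confined to one direction. Power iteration amplifies such an error. Under (4), however, each noisy factor may annihilate the leading direction with a probability that does not decrease with $n$. The random shift prevents this loss.

### A. Growth of Noisy Matrix Products

We study the matrix product as a polynomial in the shift. Bounding growth rates through a complex parameter goes back to Herman [14] and to Sorets and Spencer [15]. Control along the imaginary axis also underlies the trace inequalities of [16].

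*Proposition 2:* Let $\hat A_1,\dots,\hat A_k$ be independent real random matrices with symmetric means $A_i$ and with $E[\hat A_i^T\hat A_i]\preceq\nu^2I$. Suppose that a deterministic unit vector $x$ and a number $s$ satisfy
$$\Big|\sum_{i=1}^kx^TA_ix\Big|\ge k(\nu-s),\qquad \delta\le s\le e^{-6}\nu.$$
Draw $z_1,J,y$ as in Section II.B, independently of these matrices. Let $z_{i+1}$ be the unit vector along $(\hat A_i-yI)z_i$, and put $r=\|\hat A_Jz_J\|$. Then
$$E\log\max\{r,\delta\}\ge\log\nu-\tfrac12\log(s/\delta)-\tfrac72 .$$

*Proof:* For complex $\zeta$, define
$$F(\zeta)=(\zeta I-\hat A_k)\cdots(\zeta I-\hat A_1),\qquad p(\zeta)=x^TF(\zeta)x=\prod_{j=1}^k(\zeta-\omega_j).$$
The vector polynomial $F(\zeta)z_1$ has finitely many zeros, so the $z_i$ are almost surely well defined. The polynomial $p$ has real, square integrable coefficients, and $\sum_j\omega_j=\sum_ix^T\hat A_ix$. For $u>0$, let
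$$\Gamma(u)=\frac1{2k}E\sum_j\log\big[({\rm Re}\,\omega_j)^2+(|{\rm Im}\,\omega_j|+u)^2\big].$$
By the Poisson formula for a half-plane, $\Gamma(u)=k^{-1}E\log|p(uY)|$, where $Y$ is an independent standard Cauchy variable. Also, $\Gamma$ is convex in $\log u$, because each bracket is a polynomial in $u$ with nonnegative coefficients.

First, we bound $\Gamma(\nu)$ from above. Let ${\rm i}=\sqrt{-1}$. For real $\tau$ and a fixed complex vector $z$, symmetry of $A_i$ makes the cross term vanish in
$$E\|({\rm i}\tau I-\hat A_i)z\|^2=\tau^2\|z\|^2+E\|\hat A_iz\|^2\le(\tau^2+\nu^2)\|z\|^2.$$
For a real shift $\tau$, the factor is at most $(|\tau|+\nu)^2$. Independence then gives
$$E|p({\rm i}\tau)|^2\le(\tau^2+\nu^2)^k,\qquad E|p(\tau)|^2\le(|\tau|+\nu)^{2k}. \tag{11}$$
We have $E\log(1+|Y|)\le\frac12E\log(2+2Y^2)=\frac32\log2<1.1$. The second part of (11) and Jensen's inequality yield $\Gamma(\nu)\le\log\nu+1.1$.

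Second, we bound $\Gamma(s)$ from below. Put $Z(\tau)=|p({\rm i}\tau)|^2/(\tau^2+\nu^2)^k$. This is an even function with $\log Z=\mathcal O(\tau^{-2})$ at infinity. Integrating its factors over symmetric intervals gives
$$\int_{\mathbb R}\log Z(\tau)\,d\tau=2\pi\sum_j(|{\rm Re}\,\omega_j|-\nu). \tag{12}$$
By the hypothesis on $x$, the expectation of (12) is at least $-2\pi ks$.

On $|\tau|>s$ we use $\log Z\le Z-1$. The function $Z-1$ is a polynomial of degree at most $2k-2$ with integrable coefficients, divided by $(\tau^2+\nu^2)^k$. Fubini's theorem therefore applies to it. By (11), this range contributes at most zero in expectation.

On $|\tau|\le s$ we use $|{\rm i}\tau-\omega_j|^2\le({\rm Re}\,\omega_j)^2+(|{\rm Im}\,\omega_j|+s)^2$. This range contributes at most $4ks(\Gamma(s)-\log\nu)$ in expectation. Hence $\Gamma(s)\ge\log\nu-\pi/2$.

Third, we combine the two bounds. We have $\Gamma(\nu)-\Gamma(s)\le3$ and $\log(\nu/s)\ge6$. By convexity, the slope of $\Gamma$ in $\log u$ is at most $1/2$ for $u\le s$. Thus
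$$\frac1kE\log|p(y)|=\Gamma(\delta)\ge\log\nu-\frac\pi2-\frac12\log\frac s\delta. \tag{13}$$

It remains to pass to the random start. We have $\|F(y)z_1\|\ge|z_1^TF(y)^Tx|$ and $\|F(y)^Tx\|\ge|p(y)|$. For a standard Gaussian vector $\xi\in\mathbb R^n$,
$$E\log(|\xi_1|/\|\xi\|)\ge-\log2-\tfrac12\log n\ge-k/2.$$
Consequently $k^{-1}E\log\|F(y)z_1\|\ge\Gamma(\delta)-1/2$. In the other direction,
$$\|F(y)z_1\|=\prod_i\|(\hat A_i-yI)z_i\|\le(1+|y|/\delta)^k\prod_i\max\{\|\hat A_iz_i\|,\delta\}.$$
So $E\log\max\{r,\delta\}\ge\Gamma(\delta)-1.6$, and (13) completes the proof. $\square$

### B. The Residual Reveals the Spectral Error

*Proposition 3:* Condition on the start of a window. Suppose that $d_\infty(H_t,G)\le2\delta$ throughout the window, for a fixed $G\succ0$. Then, with $c_0=e^{-24}/40$ and for every invertible $Q$,
$$E\rho(P;\bar v_J,\bar h_J)\ge c_0\,{\rm err}(P,G)^2-\delta^2,\qquad E\rho(G^{-1};\bar v_J,\bar h_J)\le25\delta^2 .$$

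*Proof:* Let $\bar H_i$ be the average of $H_t+N_t$ over the $i$th batch of $B$ steps. Put $\hat A_i=Q\bar H_iQ^T-I$ and $\Lambda=\|M-I\|$. Step 2 of the method is then the iteration of Proposition 2.

First, we compute its parameters. Since $\|M\|\le1+\Lambda$ and $e^{2\delta}-1\le3\delta$, the means satisfy
$$\|A_i-(M-I)\|\le3\delta(1+\Lambda).$$
For a unit vector $z$, (4) gives
$$E\|QN_tQ^Tz\|^2\le\sigma^2\|QH_tQ^T\|^2\le4\sigma^2(1+\Lambda)^2.$$
Averaging over a batch reduces this to $4\delta^2(1+\Lambda)^2$. We may therefore take
$$\nu=\Lambda+5\delta(1+\Lambda),\qquad s=8\delta(1+\Lambda),$$
with $x$ an eigenvector of $M-I$ whose eigenvalue has modulus $\Lambda$.

The same computation with $G^{-1/2}$ in place of $Q$ gives $E\|(G^{-1/2}\bar H_iG^{-1/2}-I)z\|^2\le25\delta^2$. The probe $\bar v_i$ is independent of $\bar H_i$, and
$$\rho(G^{-1};v,h)\le\|G^{-1/2}h-G^{1/2}v\|^2/\|G^{1/2}v\|^2.$$
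This proves the second claim.

For the first claim, put $\lambda=\min\{1,\Lambda\}$, $L=\log(\Lambda/\lambda)$ and $\eta=e^{-12}\lambda$; the case $\Lambda=0$ is trivial. Since ${\rm err}(P,G)\le2\lambda$, it suffices to show $E\rho\ge\eta^2/10-\delta^2$. We may thus assume $\delta\le\eta$.

Now $s\le16\delta\Lambda/\lambda\le e^{-6}\Lambda$, and $\Lambda\le\nu\le2\Lambda$. Proposition 2 applies and gives
$$E\log\frac{\max\{r,\delta\}}\eta\ge L+12-\frac{L+\log16}2-\frac72\ge\frac L2+7.$$
Let $q$ be the probability that $r>\eta$. Off this event the logarithm is nonpositive. On it we use Jensen's inequality and $Er\le\nu$, obtaining
$$E\log\frac{\max\{r,\delta\}}\eta\le q\log\frac\nu{q\eta}\le q(L+13)+\frac12.$$
Comparison shows that $q\ge1/2$. Finally, $\|b\|=1$ and $\|a-b\|=r$, so
$$\rho\ge\frac{r^2}{(1+r)^2+1}\ge\frac{\min\{1,r^2\}}5.$$
Hence $E\rho\ge\eta^2/10$. $\square$

## V. The Optimal Tracking Rate

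### A. The Main Bound

The bound is stated for a reference sequence near the Hessians, so fluctuations of size $\delta$ cost nothing, however fast they are. Like the Hessians, the references of a window may be chosen at its start.

*Proposition 4:* Let $T$ be a multiple of $w$. Let $G_0,\dots,G_T$ be SPD matrices with $d_\infty(G_t,H_t)\le\delta$ for $t\ge1$. Let $\Delta_j$ be the sum of $d_1(G_{t-1},G_t)$ over the steps $t$ of window $j$. From any invertible initial $Q$, the method of Section II.B satisfies
$$R_T^2\le C\delta^2+\frac{Cw}T\bigg(d_1(P_1^{-1},G_0)+E\sum_{j:\,\Delta_j>\delta}(1+\Delta_j)\bigg). \tag{14}$$

*Proof:* Put $S_j=S(P_{jw+1},G_{jw})$. Condition on the start of window $j$. Let $P$ be its preconditioner, $G=G_{jw}$ its last reference, $\varepsilon_j={\rm err}(P,G)$, and $\rho=\rho(P;\bar v_J,\bar h_J)$. We pass from $S_{j-1}$ to $S_j$ by first moving the reference to $G$ and then updating $P$.

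Suppose that $\Delta_j\le\delta$. Apply (8) at each step, working backward from $G$. Moving the reference raises the potential by at most $(\varepsilon_j+\delta)\delta/2$. Also $d_\infty(H_t,G)\le2\delta$ throughout the window. Thus (7) and the second part of Proposition 3 give
$$E[S_j]-S_{j-1}\le-\frac{E\rho}{128}+\frac{\varepsilon_j\delta}2+4\delta^2. \tag{15}$$
Insert the first part of Proposition 3, and use $\varepsilon_j\delta/2\le c_0\varepsilon_j^2/256+16\delta^2/c_0$. This yields
$$E[S_j]-S_{j-1}\le-\frac{c_0}{256}\varepsilon_j^2+C\delta^2. \tag{16}$$
Every step of such a window has ${\rm err}(P_t,H_t)\le\varepsilon_j+2\delta$.

If $\Delta_j>\delta$, then (7) and (8) give $S_j-S_{j-1}\le\Delta_j/2+1/4$. Every step of such a window has error at most one.

Now take total expectations and sum over the windows. Since $S_j\ge0$ and $S_0\le d_1(P_1^{-1},G_0)/2$,
$$E\sum_{j:\,\Delta_j\le\delta}\varepsilon_j^2\le C\bigg(\frac{\delta^2T}w+d_1(P_1^{-1},G_0)+E\sum_{j:\,\Delta_j>\delta}(1+\Delta_j)\bigg).$$
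Adding the squared errors of all the steps gives (14). $\square$

### B. Three Consequences

*1) Steady drift:* Suppose that $d_1(H_{t-1},H_t)\le\beta$. Take $G_t=H_t$ and
$$\delta=\max\{2\beta k,\ (2\beta\sigma^2k)^{1/3}\}.$$
Then $\Delta_j\le\beta k(1+\sigma^2/\delta^2)\le\delta$ in every window. Starting from $P_1=H_0^{-1}$, we obtain
$$R_T\le C\min\big\{1,\ (\beta\sigma^2\log 4n)^{1/3}+\beta\log 4n\big\}. \tag{17}$$
If $\delta>1/4$, (17) is trivial. It holds for all $T\ge w$, by completing the last window. Any other start adds only the transient $Cw\,d_1(P_1^{-1},H_0)/T$ to $R_T^2$.

A cube root is the familiar result of balancing drift against noise [17]. The point of (17) is that a whole matrix is followed in every direction, with only a logarithmic dependence on its size.

*2) Other measures of speed:* If $d_p(H_{t-1},H_t)\le\beta$ with $1\le p\le\infty$, then (17) holds with $\beta n^{1-1/p}$ in place of $\beta$.

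*3) Jumps and low-rank competitors:* Fix the Hessian sequence in advance. Suppose that some sequence $G_t$, which may be designed with knowledge of the future, starts at $P_1^{-1}$ and stays within $\delta$ of $H_t$. Let its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and put $V=\sum_t{\rm rank}(G_t-G_{t-1})$. A change of rank $m$ has $d_1$ length at most $m\log\kappa$. Therefore
$$R_T^2\le C\delta^2+Cw(1+\log\kappa)V/T.$$
At fixed accuracy, each rank-one change made by this competitor costs our method the equivalent of $\mathcal O((1+\sigma^2)\log n\,(1+\log\kappa))$ inaccurate steps.

### C. Lower Bounds

We call probes *nonadaptive* if they are chosen independently of the Hessians and the noise. They may be random and may have any distribution.

*Proposition 5:* Let $n\ge16$ and $\beta,\sigma>0$. In each case below, for every method and all sufficiently large $T$, there are a fixed sequence with $H_0=I$ and Gaussian noise obeying (4) for which the stated bound holds.

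(a) The method observes all of $H_t+N_t$, and $d_1(H_{t-1},H_t)\le\beta$. Then
$$R_T\ge c_1\min\{1,\ (\beta\sigma^2\log n)^{1/3}+\beta\}.$$

(b) The method uses one nonadaptive probe per step, and $d_1(H_{t-1},H_t)\le\beta$. Then
$$R_T\ge c_1\min\{1,\ (\beta\sigma^2n)^{1/3}\}.$$

(c) The method uses one arbitrary probe per step, and $d_p(H_{t-1},H_t)\le\beta$. Then
$$R_T\ge c_1\min\{1,\ (\beta\sigma^2n^{1-1/p})^{1/3}\}.$$

**Table II.** The hard instances. The listed noise entries are independent.

| Case | Hidden matrix $X$ | Noise $N_t$ | $\beta'$ | $\gamma$ | $D$ |
|---|---|---|---|---|---|
| (a) | $uu^T$, $u$ a uniform coordinate vector | diagonal, entries $\mathcal N(0,\sigma^2)$ | $\beta$ | $1$ | $\log n$ |
| (b) | $uu^T$, $u$ uniform in $\{\pm n^{-1/2}\}^n$ | entries $\mathcal N(0,\sigma^2/(8n))$ | $\beta$ | $1$ | $n/4$ |
| (c) | uniform in the spectral unit ball of symmetric matrices | entries $\mathcal N(0,\sigma^2/(8n))$ | $\beta n^{-1/p}$ | $n$ | $n^2/2$ |

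*Proof:* With the values in Table II, put
$$\delta=\min\Big\{1,\ \max\Big\{\beta',\ \Big(\frac{\beta'\sigma^2D}{128\gamma}\Big)^{1/3}\Big\}\Big\},\qquad \ell=\lceil\delta/\beta'\rceil.$$
Divide time into epochs of $3\ell$ steps, and draw an independent $X$ for each epoch. At its $i$th step, let
$$H_t=\exp\big(\delta\min\{i/\ell,\ 1,\ 3-i/\ell\}\,X\big).$$
The speed constraint holds because $\delta/\ell\le\beta'$. The noise obeys (4), since $H_t\succeq I$ in (a) and $H_t\succeq e^{-1}I$ in the other cases. For $\ell\le i<2\ell$ we have $H_t=e^{\delta X}$. Fix one such step.

First, every open spectral ball of radius $1/4$ contains $X$ with probability at most $e^{-D}$. In (a), it contains at most one of the $n$ candidates. In (b), two candidates in the same ball satisfy $(u^Tu')^2>3/4$, so Hoeffding's inequality bounds the probability by $2e^{-3n/8}\le e^{-n/4}$. In (c), a volume comparison bounds it by $4^{-n(n+1)/2}$.

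Second, we bound the information about $X$ available at this step. Condition on the earlier epochs and on the method's internal randomness, and normalize the probes to unit length. Compare the observations with those that would arise from $H_t=I$. In (a), one observation contributes Kullback–Leibler divergence at most $(e^\delta-1)^2/(2\sigma^2)$. In (b) and (c), it contributes
$$\frac{4n}{\sigma^2}\|(H_t-I)v_t\|^2\le\frac{16n\delta^2}{\sigma^2}\|Xv_t\|^2.$$
In (b), nonadaptivity gives $E\|Xv_t\|^2=1/n$. In (c), $\|Xv_t\|\le1$. So the expected contribution is always at most $16\gamma\delta^2/\sigma^2$.

At most $2(\ell-1)$ observations from this epoch precede the step. By the chain rule, their mutual information $\mathcal I$ with $X$ is at most $32(\ell-1)\gamma\delta^2/\sigma^2$. This is zero if $\delta\le\beta'$. Otherwise it is at most $32\gamma\delta^3/(\beta'\sigma^2)\le D/4$.

Third, we use Fano's inequality in the following form [18]. If every ball of a given radius has prior mass at most $e^{-D}$, then any estimate lands within that radius of $X$ with probability at most $(\mathcal I+\log2)/D$. Here this bound is at most $1/2$.

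By operator monotonicity of the logarithm, ${\rm err}(P_t,H_t)<\delta/4$ implies $\|\delta^{-1}\log P_t^{-1}-X\|<1/4$. Hence $E[{\rm err}(P_t,H_t)^2]\ge\delta^2/32$ on one third of the steps of every complete epoch. For $T\ge3\ell$, the average of $R_T^2$ over our random sequences is at least $\delta^2/192$. Some fixed sequence attains this bound. $\square$

Part (a) matches (17) up to a constant whenever $\sigma\ge\beta\log n$. Part (b) shows that changing the update alone cannot reach this rate. Part (c) shows that the same method is optimal up to a factor $\mathcal O(\log^{1/3}n)$ for every Schatten speed, provided $\sigma\ge\beta n^{1-1/p}\log n$.

## VI. Low-Rank Preconditioners for Large Scale Tracking

Li [1] proposes low-rank preconditioners for problems where a dense $Q$ cannot be stored. We show that the optimal rate survives this restriction when ${\rm rank}(G_t-I)\le m$. A fixed diagonal or Kronecker matrix can replace $I$ by a change of coordinates.

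Start from $P=I$, and store
$$P=\exp\Big(\sum_{i=1}^K\alpha_iu_iu_i^T\Big),\qquad Q=P^{1/2},$$
with orthonormal $u_i$. We assume $K+2\le n$, since otherwise the dense method has the required size. The update (3) changes $P$ by rank at most two. After it, we diagonalize and pad with zeros to have exactly $K+2$ terms. Then we compress as follows.

1. While more than $5m$ terms have $|\alpha_i|>1$, move all such $\alpha_i$ toward zero at equal speed.
2. Delete a uniformly random term from those outside the $5m$ largest in modulus. Do this twice.

The first rule is in the spirit of the shrinkage in [19]. The method uses $\mathcal O(nK)$ memory, $\mathcal O(nK)$ operations per probe, and $\mathcal O(nK^2)$ operations per window for the diagonalization.

*Proposition 6:* There is a universal integer $C_1$ such that, with $K=C_1m$, this method satisfies (14) for every reference sequence in Proposition 4 with ${\rm rank}(G_t-I)\le m$.

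*Proof:* Fix $G$ with ${\rm rank}(G-I)\le m$. Then $M-P=Q(G-I)Q$ has rank at most $m$. So does $\Psi-\Psi_0$, where $\Psi_0=(P-I)(P+I)^{-1}$. Write
$$u_i^T\Psi u_i=\tanh(\alpha_i/2)+\chi_i,\qquad \chi_i=u_i^T(\Psi-\Psi_0)u_i.$$
At most $2m$ terms have $|\alpha_i|>d_\infty(P^{-1},G)$. Otherwise more than $m$ of them would share a sign, and their span would contain a unit vector $u$ with $Mu=Pu$. Then $u^TMu$ would lie outside the spectral range of $M$.

First, consider the shrinkage. We have $\sum_i|\chi_i|\le\|\Psi-\Psi_0\|_1\le2m$. By (6), the potential changes at rate at most
$$-\tfrac12\big(5m\tanh\tfrac12-2m\big)<0.$$
Shrinkage occurs only if $d_\infty(P^{-1},G)>1$. Thus it cannot increase the capped error either.

Second, consider one deletion, and let $\varepsilon$ be the error just before it. Every eligible term has $|\alpha_i|\le\varepsilon$, by the shrinkage and the counting argument above. On the span of the eligible terms, the compression of $\Psi-\Psi_0$ has rank at most $m$ and, by (5), norm at most $2\varepsilon$. So the eligible terms satisfy $\sum|\chi_i|\le2m\varepsilon$.

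Apply (9) with $I-\mathcal E=\exp(-\alpha_iu_iu_i^T/2)$. Deleting term $i$ changes the potential by
$$\log\Big(\cosh\frac{\alpha_i}2-u_i^T\Psi u_i\sinh\frac{\alpha_i}2\Big)=\log\Big(\frac1{\cosh(\alpha_i/2)}-\chi_i\sinh\frac{\alpha_i}2\Big)\le\varepsilon|\chi_i|.$$
The expected change is therefore at most $2m\varepsilon^2/(K-5m)$. A deletion at most doubles the error. Hence the whole compression raises the potential by at most $10m\,{\rm err}(P^+,G)^2/(K-5m)$ in expectation.

Finally, return to the proof of Proposition 4. The update moves $P$ by at most $3\|\mathcal E\|$ in $d_\infty$. By (10), ${\rm err}(P^+,G)^2\le2\varepsilon_j^2+\rho$. Choose $C_1>5$ so that $10/(C_1-5)\le c_0/1024$. Compression then adds at most $c_0\varepsilon_j^2/512+E\rho/1024$ to (15). Proposition 3 still yields (16), with a larger $C$. In windows with $\Delta_j>\delta$, compression adds at most one in expectation. The summation is unchanged. $\square$

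The instances in Proposition 5(a) and (b) have ${\rm rank}(H_t-I)\le1$. Thus Table I also holds for this class, with the upper bound attained in $\mathcal O(nm)$ memory.

## VII. Conclusion

We have found the minimax error for tracking a noisy positive definite Hessian with one Hessian-vector product per step. At nuclear speed $\beta$ and noise $\sigma\ge\beta\log n$, it is $\Theta(\min\{1,(\beta\sigma^2\log n)^{1/3}\})$, and observing the whole noisy Hessian does not improve it. The PSGD update attains this rate once its probes come from a randomly shifted power iteration. With nonadaptive probes, no update attains it.

Some questions remain open. For $\sigma<\beta\log n$, our bounds differ by a factor of up to $\log n$. The choice of $\delta$ and $B$ uses bounds on $\beta$ and $\sigma$, and the mean Hessians must be positive definite. The constants in our proofs are large, and we have not tested the method numerically.
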